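# Gaussian comparison, variable selection and tuning for robust estimating equations with longitudinal data

Claude

*Autonomous unpublished manuscript*

*AMS subject classification:* 62J07, 62F35, 60B20

*Keywords:* Longitudinal data; Penalized estimating equation; Robust method; Generalized cross-validation; Kac–Rice formula

## Abstract

We study the LASSO-penalized estimating equation that combines Huber's score with a working correlation matrix. In general it is neither a gradient equation nor monotone, so the exact high-dimensional theory of M-estimators does not apply. We assume Gaussian covariates with a separable covariance, whose within-subject factor is known and commutes with the working correlation. The errors are arbitrary but independent of the covariates. We prove a finite-sample inequality that compares the roots of the equation with a standard normal vector, up to a polynomial factor. It covers simultaneously all roots of polynomial size that pass an observable stability test, and it allows a number of selected variables proportional to the number of observations. For uncorrelated covariates, it gives formulas for the numbers of false and true selections. Under boundedness conditions, it gives a robust cross-validation criterion that chooses the penalty, the Huber constant and the working correlation together, with nearly the smallest model error among the admissible candidates. We also give conditions under which roots exist and all of them are stable.

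## 1. Introduction

In a longitudinal study, the observations on one subject are correlated and their joint law is seldom known. The estimating equations of Liang and Zeger [16] avoid this law by using a working correlation matrix. Cantoni [6] and He et al. [15] protected them against outliers by applying a bounded score to each residual. Fan et al. [12] added a penalty and proved oracle properties for a fixed number of covariates. Their simulations showed that the working correlation strongly affects model error and selection. They tuned the penalty by a robust generalized cross-validation (GCV) statistic and left the study of tuning criteria open. Later work lets the dimension grow; see Wang et al. [21], Fu et al. [13] and, for mixed models, Wang et al. [22]. These results give rates and oracle properties for strong and sparse signals. They do not determine the errors of a fit when perfect selection is out of reach, which is when tuning matters most.

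For estimators that minimize a convex objective, such an exact theory exists [3,8,10,11,19]. A corrected coefficient vector and a corrected residual vector behave like the true ones plus Gaussian noise. Bellec and Shen [4] used corrected residuals to tune robust convex M-estimators with independent observations. The Kac–Rice formula has been used to study critical points of empirical risks [1,17], and there are recent results for minimizers of non-convex risks [18,20].

However, the robust estimating equation for longitudinal data has no objective function. Its score is the map $r\mapsto R^{-1}\psi(r)$. When $R$ is not diagonal and $\psi$ is Huber's function, this map is neither a gradient nor monotone, and nothing guarantees a unique root. Message passing can describe the output of one particular iteration, but it does not by itself describe a root found in another way.

In this paper, we obtain a Gaussian description of the roots themselves. We work with the LASSO penalty, Gaussian covariates satisfying (C.1)–(C.2) below, and errors independent of the covariates. Monotonicity is replaced by one trace inequality, which can be checked from the fit. Theorem 1 applies to all roots of polynomial size that satisfy this inequality, however they were computed. It needs no sparsity, no moments of the errors and no bound on the number of visits per subject. Theorem 2 deduces the numbers of false and true selections for uncorrelated covariates. Theorem 3 gives a GCV criterion that is nearly optimal among admissible roots, under boundedness conditions. To our knowledge, these are the first results of this kind for a regression equation that is neither a gradient nor monotone.

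The use of Kac–Rice calculations for non-gradient systems goes back at least to Fyodorov and Khoruzhenko [14]. Our conditioning argument follows [1,17], and the use of a free parameter in a determinant bound is related to the convex analysis in [1]. The main new ingredient is a determinant inequality for non-symmetric matrices. We prove it by a dual Grassmann integral of the kind used by Brézin and Hikami [5].

Section 2 presents the equation and the main results. Section 3 treats tuning, and Section 4 concludes. The proofs are in the Appendix.

## 2. Main results

### 2.1. Penalized robust estimating equation

Suppose that subject $i$ has $m_i$ observations, $i=1,\dots,n$, and put $N=\sum_i m_i$. After stacking the subjects, the model is
$$Y=X\beta_0+\epsilon,\qquad Y\in\mathbb R^N,\quad \beta_0\in\mathbb R^d .$$
Let $R$ be a positive definite block diagonal working correlation matrix, and put $A=R^{-1}$. Let $\psi(x)=\min\{c,\max(-c,x)\}$ act coordinatewise. We call $\hat\beta$ a *root* if
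$$U(\hat\beta):=X^TA\,\psi(Y-X\hat\beta)\in\lambda\,\partial\|\hat\beta\|_1 . \tag{2.1}$$
That is, $U_l(\hat\beta)=\lambda\,\mathrm{sgn}(\hat\beta_l)$ when $\hat\beta_l\ne0$, and $|U_l(\hat\beta)|\le\lambda$ otherwise. This is the LASSO equation of [12] with unit leverage weights and with the scale absorbed into $c$ and $\lambda$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. We use the following conditions.

- **(C.1)** $X=Q^{1/2}Z\Gamma^{1/2}$, where $Z$ has independent $N(0,1)$ entries, $\Gamma$ is a $d\times d$ covariance matrix, and $Q$ is a known block diagonal correlation matrix. The errors are independent of $Z$. We condition on them, so $\epsilon$ is an arbitrary fixed vector.
- **(C.2)** $QR=RQ$.
- **(C.3)** There is $M\ge\max(N,d,10)$ such that $\|\beta_0\|\le M$, and $\lambda$, $c$ and all eigenvalues of $Q,R,\Gamma$ lie in $[1/M,M]$.

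**Remark.** The matrix $Q$ is the correlation of the covariates over visits. Condition (C.2) holds for every $R$ when $Q=I$. It also holds when $Q$ and $R$ are both exchangeable. The working correlation need not be related to the errors, which may contain outlying observations and outlying subjects of any size. The number $M$ enters our error bounds only through $\log M$.

For a root, let $r=Y-X\hat\beta$ and let $k$ be the number of nonzero coefficients. Let $T=\{j:|r_j|<c\}$ be the set of unclipped residuals, $N_0=|T|$, and $D=\mathrm{diag}(1_{j\in T})$. Put
$$G=Q^{1/2}ADQ^{1/2},\qquad J_t=tG(I+tG)^{-1},\quad t\ge0 .$$
The matrix $G$ is similar to $QAD$, and $QA$ is symmetric positive definite by (C.2). Hence the nonzero eigenvalues $\mu_1,\dots,\mu_{N_0}$ of $G$ are those of $(QA)_{TT}$, and they are positive.

We call a root *regular* if $\|\hat\beta\|\le M$ and $1\le k<N_0$. Whenever $k<N_0$, define $\hat b\ge0$ and $\Delta$ by
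$$\mathrm{tr}\,J_{\hat b}=\sum_j\frac{\hat b\mu_j}{1+\hat b\mu_j}=k,\qquad \Delta=\big(\|J_{\hat b}\|_F^2-k\big)_+ . \tag{2.2}$$
A regular root is *stable* if $\Delta=0$. Both $\hat b$ and $\Delta$ are observable. The condition $\Delta=0$ is an analogue of the de Almeida–Thouless condition [9]. For a regular root, $\hat b$ is the unique minimizer of
$$\ell(t)=\log\det(I+tG)-k\log t,\qquad t>0 .$$

### 2.2. Gaussian comparison

For a regular root, put
$$\tau=\|\Gamma^{1/2}(\hat\beta-\beta_0)\|,\qquad \nu=\|Q^{1/2}A\psi(r)\| .$$
Thus $\tau^2$ is the model error. On the event used below, $\tau$ and $\nu$ are positive. Let $b$ be the positive solution of
$$\nu^2b-k\tau^2/b=(\hat\beta-\beta_0)^TU(\hat\beta), \tag{2.3}$$
and put $\varsigma=b\nu/k$. Define $\xi\in\mathbb R^N$ and $h\in\mathbb R^d$ by
$$r+b\,QA\psi(r)=\epsilon-\tau Q^{1/2}\xi,\qquad \hat\beta+\frac bk\,\Gamma^{-1}U(\hat\beta)=\beta_0+\varsigma\,\Gamma^{-1/2}h . \tag{2.4}$$
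We will show that $(\xi,h)$ behaves like a standard normal vector, and that $b$ can be estimated by $\hat b$. The following lemma takes the place of convexity.

**Lemma.** *Let $G$ be any real $N\times N$ matrix with $I+G$ invertible, and put $J=G(I+G)^{-1}$. If $W$ is $N\times k$ with independent $N(0,1)$ entries, then*
$$E\det(W^TGW)^2\le\frac{k!\,(k+2)!}{2}\,\det(I+G)^2\,\exp\{4(\|J\|_F^2-\mathrm{tr}\,J)_+\}.$$

**Theorem 1.** *Assume (C.1)–(C.3). There are an absolute constant $C$ and an event $\mathcal E$ with $P(\mathcal E)\ge1-1/M$ such that, for every $M$-Lipschitz function $f:\mathbb R^{N+d}\to\mathbb R$,*
$$E\Big[1_{\mathcal E}\sum_{\text{regular roots}}\exp\{f(\xi,h)+\ell(b)-\ell(\hat b)-2\Delta\}\Big]\le M^C\,E\,e^{f(\eta)}, \tag{2.5}$$
*where $\eta\sim N(0,I_{N+d})$.*

Since $\ell(b)\ge\ell(\hat b)$, Gaussian exponential bounds transfer to all stable roots at once. For example, fix a 1-Lipschitz function $f$. By Gaussian concentration and Markov's inequality, with probability at least $1-2/M$ every stable root satisfies
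$$|f(\xi,h)-Ef(\eta)|\le C\sqrt{\log M},\qquad \ell(b)-\ell(\hat b)\le C\log M .$$
For comparison, $\|\eta\|$ is of order $\sqrt{N+d}$.

From now on, $\mathcal L$ is a nonrandom list of at most $M$ triples $(\lambda,c,R)$, each satisfying (C.2) and (C.3). Theorems 2 and 3 hold simultaneously over the list. They therefore cover estimated scale and correlation parameters after these are rounded to such a list.

**Theorem 2.** *Assume (C.1) with $\Gamma=I$, and fix $B\subset\{1,\dots,d\}$. With $\Phi$ the standard normal distribution function, put*
$$\pi_B=\sum_{l\in B}\Big\{\Phi\Big(\frac{\beta_{0l}}\varsigma-\frac\lambda\nu\Big)+\Phi\Big(-\frac{\beta_{0l}}\varsigma-\frac\lambda\nu\Big)\Big\}.$$
*With probability at least $1-1/M$, every stable root for every triple in $\mathcal L$ satisfies*
$$\big|\#\{l\in B:\hat\beta_l\ne0\}-\pi_B\big|\le C\big(\sqrt{\pi_B\log M}+\log M\big),$$
*where $C$ is an absolute constant.*

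If $B$ is the set of the $d_0$ zero coefficients, then $\pi_B=2d_0\Phi(-\lambda/\nu)$. So the observable quantity $2d\,\Phi(-\lambda/\nu)$ bounds the number of false selections, up to the stated error. Now compare fits with the same value of $\lambda/\nu$. The working correlation and the Huber constant affect their predicted numbers of true selections only through $\varsigma$, and a smaller $\varsigma$ is better. Theorem 3(a) gives an estimator of $\varsigma$.

### 2.3. Existence and stability of roots

**Proposition.**

*(a) If $R=I$, every regular root is stable. If $Q=I$ and $R$ has condition number $\kappa$, a regular root is stable whenever*
$$k\le\frac{N_0}{1+(\sqrt\kappa-1)^2}.$$

*(b) Put $a_j=A_{jj}-\sum_{l\ne j}|A_{jl}|$. If all $a_j\ge0$, then (2.1) has a root for every data set and every $\lambda>0$.*

*(c) For $K,K'\ge1$ there are $\delta=\delta(K)>0$ and $C=C(K,K')$ with the following property. Assume (C.1) with $Q=I$. Suppose that $c$ and the eigenvalues of $R$ and $\Gamma$ lie in $[1/K,K]$, and that all $a_j\ge1/K$. Suppose that at least $N/K$ errors satisfy $|\epsilon_j|\le c/2$, and that the subjects having some $|\epsilon_j|>K'$ contribute at most $\delta N$ observations. Let $\beta_0$ have $s_0$ nonzero entries, and let an integer $k_0\in[1,d]$ satisfy*
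$$k_0\log(ed/k_0)\le N/C,\qquad CN/\sqrt{k_0}\le\lambda\le N/(C\sqrt{s_0}).$$
*Then, with probability at least $1-Ce^{-N/C}$, every root has $k<k_0$, $\tau\le C$, $N_0-k\ge N/C$ and $\Delta=0$.*

For five visits and an exchangeable working correlation of $0.5$, as in [12], we have $\kappa=6$. Part (a) then covers every regular root with $k\le0.32N_0$. AR(1) matrices and exchangeable matrices with nonnegative correlation have $a_j>0$. Part (c) permits $s_0$, $k_0$ and $d$ all to be proportional to $N$.

## 3. Implementation

The quantities in (2.2) need only $m_i\times m_i$ matrix calculations and the solution of one monotone scalar equation. Let $\rho(x)=\sqrt{1+x^2}$, and define
$$\mathrm{GCV}(\hat\beta)=\frac1N\sum_{j=1}^N\rho\big([\,r+\hat b\,QA\psi(r)\,]_j\big), \tag{3.1}$$
with $\hat b=0$ for the zero root. Neither $\Gamma$ nor the error law is needed.

If $Q=R=I$ and no residual is clipped, the corrected residual is $r/(1-k/N)$, as in classical GCV. For Huber's score with $Q=R=I$, it is the corrected residual of [4]. In general, the correction moves each residual in a direction determined by the other visits of the same subject.

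We need one more condition.

- **(C.4)** For some $K\ge1$, the eigenvalues of $Q$ and of every $R$ in $\mathcal L$ lie in $[1/K,K]$, every $c$ in $\mathcal L$ is at most $K$, and at least $N/K$ errors satisfy $|\epsilon_j|\le K$.

A root for a triple in $\mathcal L$ is *admissible* if it is zero, or if it is stable and $N_0-k\ge N/K$. The procedure is to compute any collection of roots, keep the admissible ones, and minimize (3.1). Put
$$\delta_N=\sqrt{\frac{\log M}{N}},\qquad \Psi(t)=\frac1N\sum_j\int\rho(\epsilon_j+tx)\,d\Phi(x).$$

**Theorem 3.** *Assume (C.1)–(C.4). There is $C=C(K)$ such that, if $\delta_N\le1/C$, the following hold with probability at least $1-1/M$.*

*(a) Every nonzero admissible root satisfies $|b-\hat b|\le C\delta_N(\sqrt{k/N}+\delta_N)$. If also $k\ge\log M$, then $\hat\varsigma=\hat b\nu/k$ satisfies $|\varsigma/\hat\varsigma-1|\le C\sqrt{(\log M)/k}$.*

*(b) Every admissible root satisfies*
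$$|\mathrm{GCV}(\hat\beta)-\Psi(\tau)|\le C\delta_N\big(\tau+\sqrt{k/N}+\delta_N\big).$$

*(c) Take any nonempty finite collection of admissible roots, possibly chosen from the data. Let $\tau_*^2$ be its smallest model error and $\bar k$ its largest support size. If $\tau_*\le K$, the model error $\hat\tau^2$ of a minimizer of (3.1) satisfies*
$$\hat\tau^2\le\tau_*^2+C\delta_N\big(\tau_*+\sqrt{\bar k/N}+\delta_N\big).$$

The increasing function $\Psi$ does not depend on $(\lambda,c,R)$. This is why one criterion can compare all three choices. Under the conditions of (c), the excess model error is $O(\delta_N)$. Moreover, $\hat\tau^2/\tau_*^2\to1$ in probability whenever $N\tau_*^2$ is of larger order than $\sqrt{\bar k\log M}+\log M$. If admissible working independence fits are in the collection, the chosen fit is no worse than the best of them, up to this error. It also obtains any gain offered by the other working correlations in the collection, whether or not they are correctly specified.

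## 4. Conclusion

For Gaussian covariates satisfying (C.1)–(C.3), the stable roots of the LASSO-penalized robust estimating equation have a Gaussian description like that of a convex M-estimator. This quantifies the effect of the working correlation on selection and gives a tuning rule with a finite-sample guarantee.

The results do not cover SCAD or other non-convex penalties, covariate-dependent weights, outliers in the covariates, or non-Gaussian designs. We do not prove uniqueness of roots or convergence of a particular algorithm. We also do not know whether unstable roots actually violate the Gaussian description.

## Appendix. Proofs

Constants $C$ may change from line to line. They are absolute in the proofs of Theorems 1 and 2.

**Proof of the Lemma.** By continuity, we may assume that $G$ is invertible. Let $\theta_1,\dots,\theta_4$ be vectors of $N$ Grassmann generators each, and let $\int$ denote the Berezin integral. We use two standard formulas [7, Appendix A]. For an antisymmetric complex matrix $S$,
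$$\Big|\int e^{\theta^TS\theta/2}\Big|=|\det S|^{1/2}.$$
For the columns $x_1,\dots,x_k$ of $W$,
$$\int e^{\theta_1^TG^{-1}\theta_2}\prod_{l=1}^k(x_l^T\theta_1)(x_l^T\theta_2)\,d\theta_1d\theta_2=\pm\frac{\det(W^TGW)}{\det G},$$
where the sign depends only on $N$ and $k$.

Multiply the second formula by its copy in $\theta_3,\theta_4$. The elements $z_{\alpha\beta}=\theta_\alpha^T\theta_\beta$ commute, and Wick's formula gives
$$E\prod_{\alpha=1}^4(x_l^T\theta_\alpha)=z_{12}z_{34}-z_{13}z_{24}+z_{14}z_{23}=:\mathcal P .$$
Therefore
$$E\det(W^TGW)^2=(\det G)^2\,\Big|\int e^{\theta_1^TG^{-1}\theta_2+\theta_3^TG^{-1}\theta_4}\,\mathcal P^k\Big|. \tag{A.1}$$

For $a\in\mathbb C^3$, put
$$S_a=\begin{pmatrix}0&a_1&a_2&a_3\\-a_1&0&\bar a_3&-\bar a_2\\-a_2&-\bar a_3&0&\bar a_1\\-a_3&\bar a_2&-\bar a_1&0\end{pmatrix},\qquad L_a=\sum_{\alpha<\beta}(S_a)_{\alpha\beta}\,z_{\alpha\beta}.$$
Direct multiplication gives $S_aS_a^*=\|a\|^2I$. For a standard complex normal vector $\chi\in\mathbb C^3$, we have $Ee^{L_\chi}=e^{\mathcal P}$ and $E\|\chi\|^{2k}=(k+2)!/2$. Comparing the terms of degree $2k$ in $z$ yields
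$$\mathcal P^k=\frac{k!\,(k+2)!}{2}\,E\big[t^{-2k}e^{tL_a}\big], \tag{A.2}$$
where $a$ and $t$ are independent and uniform on the unit spheres of $\mathbb C^3$ and $\mathbb C$.

Let $\mathbf G=\mathrm{diag}(G,G^T,G,G^T)$, and define $\mathbf J$ from $J$ in the same way. Put $S_0=S_{(1,0,0)}$ and $V=tS_aS_0^{-1}$, so that $V$ is unitary. After inserting (A.2) in (A.1), the quadratic form in the exponent has matrix $(\mathbf G^{-1}+V\otimes I)(S_0\otimes I)$. The modulus of its integral, multiplied by $(\det G)^2$, is
$$|\det(I+\mathbf G(V\otimes I))|^{1/2}=\det(I+G)^2\,|\det(I+F)|^{1/2},\qquad F=\mathbf J\,((V-I)\otimes I).$$

Applying $\log x\le x-1$ to the squared singular values of $I+F$ gives
$$\log|\det(I+F)|\le\mathrm{Re}\,\mathrm{tr}\,F+\tfrac12\|F\|_F^2=\sum_{\alpha=1}^4(1-\mathrm{Re}\,V_{\alpha\alpha})\,\big(\|J\|_F^2-\mathrm{tr}\,J\big).$$
The equality uses $(V-I)(V-I)^*=2I-V-V^*$. Since $0\le\sum_\alpha(1-\mathrm{Re}\,V_{\alpha\alpha})\le8$, the lemma follows. □

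**Proof of Theorem 1.**

*Step 1: Coordinates and preliminary bounds.* For $r\in\mathbb R^N$, $\beta\in\mathbb R^d$ and $\zeta\in\lambda\partial\|\beta\|_1$, put
$$w=\Gamma^{1/2}(\beta-\beta_0),\quad s=\Gamma^{-1/2}\zeta,\quad u=Q^{-1/2}(\epsilon-r),\quad v=Q^{1/2}A\psi(r).$$
Roots correspond exactly to the triples $(r,\beta,\zeta)$ satisfying
$$Zw=u,\qquad Z^Tv=s. \tag{A.3}$$
We have $\tau=\|w\|$ and $\nu=\|v\|$. Set $g=u^Tv/(\tau\nu)$, $q=b\nu/\tau$ and $p=k/q$. Then (2.3) and (2.4) read
$$q-p=g,\qquad \xi=\frac{u-bv}{\tau},\qquad h=\frac{s+(k/b)w}{\nu}. \tag{A.4}$$

Let $\mathcal E$ be the event that $\|Z\|\le M$ and $\big||U_l(\beta_0)|-\lambda\big|>M^{-4}$ for all $l$. Each $U_l(\beta_0)$ is centered normal. It is either identically zero or has density at most $M/2$ outside $(-\lambda/2,\lambda/2)$. Hence
$$P(\mathcal E^c)\le e^{-(M-2\sqrt M)^2/2}+2M^{-2}\le1/M .$$

Consider a regular root on $\mathcal E$. Some $l$ has $|U_l(\hat\beta)|=\lambda$. Also $\|U(\hat\beta)-U(\beta_0)\|\le M^5\tau$ and $\|U(\hat\beta)\|\le M^{3/2}\nu$. Thus $\tau\ge M^{-9}$ and $\nu\ge M^{-3}$. Moreover $|g|\le M$, so $p$ and $q$ lie in $[1/(2M),2M]$. Together with (C.3) and (A.3), this gives
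$$\tau,\nu,b\in[M^{-C},M^C],\qquad \|u\|,\|s\|\le M^C. \tag{A.5}$$

*Step 2: Cells.* Partition the set of all triples $(r,\beta,\zeta)$ according to the sign vector of $\beta$ and the alternatives $r_j\le-c$, $|r_j|<c$, $r_j\ge c$. Fix a cell with $1\le k<N_0$, and let $S$ be its support set. On this cell $G$, $\ell$, $\hat b$ and $\Delta$ are nonrandom. Since $\sum_j(1+\hat b\mu_j)^{-1}=N_0-k\ge1$, we have $\hat b\le M^3$.

In the coordinates $(r,\beta_S,\zeta_{S^c})$, the cell is a product of $N'=N+d$ intervals, each of length at least $2/M$. The subspaces $\Gamma^{1/2}\mathbb R^S$ and $\Gamma^{-1/2}\mathbb R^{S^c}$ are orthogonal complements. Let the columns of $O$ and $O'$ be orthonormal bases of them. We use the coordinates
$$y=(u,\,O^Tw,\,O'^Ts)\in\mathbb R^{N'} .$$
This affine change of coordinates has singular values in $[M^{-1/2},M^{1/2}]$. On the cell, $u,v,w,s$ are affine in $y$, with $dv=-G\,du$. Extend them affinely to $\mathbb R^{N'}$.

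Consider the affine Gaussian field $V(y)=(u-Zw,\ s-Z^Tv)$. In the bases above, its derivative is
$$V'=\begin{pmatrix}I&-ZO&0\\O^TZ^TG&0&0\\O'^TZ^TG&0&I\end{pmatrix}=T_1\,\mathrm{diag}(I_N,H,I_{d-k})\,T_2,\qquad H=(ZO)^TG(ZO). \tag{A.6}$$
The factorization is block elimination. It has $\det T_i=1$ and $\|T_i^{-1}\|\le M^C(1+\|Z\|)^2$.

The polynomial $\det H$ in $Z$ is not identically zero. Indeed, $H$ is positive definite when $Q^{1/2}ZO$ has rank $k$ and its rows outside $T$ vanish. So $V'$ is almost surely invertible.

*Step 3: The Kac–Rice formula.* Put $n(y)=(v,-w)$. The function
$$F(y)=n(y)^TV(y)=v^Tu-w^Ts$$
is a nonrandom polynomial of degree at most two. At a zero of $V$, we have $F=0$ and $\nabla F=(V')^Tn$. Almost surely, therefore, every zero satisfying (A.5) lies on the smooth hypersurface
$$\Sigma=\{F=0,\ \nabla F\ne0,\ v\ne0,\ w\ne0\}.$$
We define $b,\xi,h$ on all of $\Sigma$ by (A.4).

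For $y\in\Sigma$, the vector $V(y)$ is a nondegenerate Gaussian vector in $n(y)^\perp$. To find its density, note that three quantities are independent: the component of $Zw$ orthogonal to $v$, the component of $Z^Tv$ orthogonal to $w$, and $v^TZw$. The density at zero is thus
$$\mathfrak p(y)=\frac{(2\pi)^{-(N'-1)/2}}{\tau^{N-1}\nu^{d-1}\sqrt{\tau^2+\nu^2}}\exp\Big\{-\frac12\Big(\frac{\|u\|^2}{\tau^2}+\frac{\|s\|^2}{\nu^2}-g^2\Big)\Big\}.$$
On $\Sigma$ we have $u^Tv=w^Ts=g\tau\nu$. Using $q-p=g$ and $pq=k$, we obtain
$$\|\xi\|^2+\|h\|^2=\frac{\|u\|^2}{\tau^2}+\frac{\|s\|^2}{\nu^2}-g^2+2k .$$
Let $\varphi$ be the standard normal density on $\mathbb R^{N'}$. Under (A.5), it follows that
$$\mathfrak p(y)\le M^C\,\tau^{-N}\nu^{-d}\,e^k\,\varphi(\xi,h). \tag{A.7}$$

We use the Kac–Rice formula in the following form [2, Theorem 6.2]. Suppose that a Gaussian field $V$ from an open subset of $\mathbb R^m$ to $\mathbb R^m$ has $C^1$ paths, has a nondegenerate density $p_y$ at each point $y$, and almost surely has no zero with singular derivative. Then its zeros have intensity $p_y(0)\,E(|\det V'(y)|\mid V(y)=0)$.

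Apply this in local charts of $\Sigma$, using orthonormal frames of $n^\perp$. Write $\|\wedge^jH\|$ for the product of the $j$ largest singular values of a matrix $H$, with value 1 when $j=0$. The intensity of zeros with respect to surface measure on $\Sigma$ is at most
$$\mathfrak p(y)\,E\big(\|\wedge^{N'-1}V'\|\ \big|\ V(y)=0\big). \tag{A.8}$$

*Step 4: The conditional determinant.* Since $\|\wedge^{N'-1}T_i\|=\|T_i^{-1}\|$, (A.6) gives
$$\|\wedge^{N'-1}V'\|\le M^C(1+\|Z\|)^4\max\{\|\wedge^kH\|,\|\wedge^{k-1}H\|\}.$$
Given $V(y)=0$, the matrix $Z$ has the law of
$$\frac{uw^T}{\tau^2}+\frac{vs^T}{\nu^2}-g\frac{vw^T}{\tau\nu}+\Big(I-\frac{vv^T}{\nu^2}\Big)\tilde Z\Big(I-\frac{ww^T}{\tau^2}\Big),$$
where $\tilde Z$ is an unconditioned copy of $Z$. This matrix differs from $\tilde Z$ by rank at most two. Under (A.5), its norm is at most $M^C+\|\tilde Z\|$. Consequently $H$ differs from $\tilde H=(\tilde ZO)^TG(\tilde ZO)$ by rank at most four, and the singular values satisfy $\sigma_{j+4}(H)\le\sigma_j(\tilde H)$. Hence
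$$\|\wedge^{N'-1}V'\|\le M^C(1+\|\tilde Z\|)^C\max_{0\le j\le\min(5,k)}\|\wedge^{k-j}\tilde H\|. \tag{A.9}$$

Let $W_1,W_2$ be further independent $5\times k$ standard Gaussian matrices. Expand $\det(\hat b\tilde H+W_1^TW_2)$ by the Laplace and Cauchy–Binet formulas. Each minor of $\hat b\tilde H$ of order $k-j$, for $j\le\min(5,k)$, is multiplied by products of a $j\times j$ minor of $W_1$ and one of $W_2$. These products are mutually orthogonal and have second moment $(j!)^2\ge1$. Thus
$$\sum_{j\le\min(5,k)}E\|\wedge^{k-j}(\hat b\tilde H)\|^2\le E\det(\hat b\tilde H+W_1^TW_2)^2 .$$

The right side has the form in the Lemma, for the matrix
$$\hat bG\oplus\begin{pmatrix}0&I_5\\0&0\end{pmatrix}.$$
The added block leaves $\det(I+\hat bG)$ and $\mathrm{tr}\,J$ unchanged, and it adds 5 to $\|J\|_F^2$. So the right side is at most $\frac12k!(k+2)!\det(I+\hat bG)^2e^{4\Delta+20}$. Now use (A.9), the Cauchy–Schwarz inequality, $\hat b\le M^3$ and Stirling's formula. We get
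$$E\big(\|\wedge^{N'-1}V'\|\ \big|\ V(y)=0\big)\le M^C(k/e)^k\,e^{\ell(\hat b)+2\Delta}. \tag{A.10}$$

*Step 5: Change of variables.* Treat $\omega=(\tau,\nu,b)$ as a free positive parameter, and define
$$\mathcal T_{k,\omega}=\Big(\frac{u-bv}{\tau},\ \frac{s+(k/b)w}{\nu}\Big).$$
On our cell, this is an affine function of $y$ with Jacobian
$$\det(I+bG)\,(k/b)^k\,\tau^{-N}\nu^{-d}=k^ke^{\ell(b)}\tau^{-N}\nu^{-d}.$$
Let $\Theta(y,\omega)$ be this Jacobian multiplied by $(\varphi e^f)(\mathcal T_{k,\omega}(y))$. Let $\Sigma_0$ be the part of $\Sigma$ in the cell where (A.5) holds, and let $\omega(y)$ be the value of $(\tau,\nu,b)$ at $y$. By (A.7), (A.8) and (A.10), the cell contributes to the left side of (2.5) at most
$$M^C\int_{\Sigma_0}\Theta(y,\omega(y))\,d\mathcal H^{N'-1}(y). \tag{A.11}$$

We next replace the surface integral by a volume integral. In a region of the form (A.5), $\log\Theta$ is locally $M^C$-Lipschitz in $(y,\omega)$. Here we use $|\ell'(b)|\le N/b$ and the Lipschitz bound on $f$. Take $\delta=M^{-C'}$ with $C'$ a large absolute constant, and let $\Omega$ be a $\delta$-net of the range of $\omega$, with $|\Omega|\le M^C$. For $y\in\Sigma_0$ and any $y'$ in the same cell with $\|y-y'\|\le\delta$,
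$$\Theta(y,\omega(y))\le2\sum_{\omega\in\Omega}\Theta(y',\omega).$$

By Step 2, at each point of $\Sigma_0$ the unit normal has absolute inner product at least $1/(M\sqrt{N'})$ with one of the $N'$ unit edge directions of the cell. Partition $\Sigma_0$ according to the first such direction. A line in that direction meets the corresponding part at most twice, because $F$ has degree at most two and has nonzero derivative along the line there. Each intersection point is an endpoint of a segment of length $\delta$ that lies on the line and in the cell. Projection along the direction and Fubini's theorem therefore bound (A.11) by
$$M^C\sum_{\omega\in\Omega}\int_{\rm cell}\Theta(y,\omega)\,dy=M^C\sum_{\omega\in\Omega}\int_{\mathcal T_{k,\omega}({\rm cell})}\varphi\,e^f. \tag{A.12}$$

Finally, for fixed $k$ and $\omega$, the map $\mathcal T_{k,\omega}$ is injective on the set of all triples $(r,\beta,\zeta)$. Indeed, $(\beta,\zeta)\mapsto\zeta+(k/b)\Gamma\beta$ is injective because the subdifferential is monotone. Suppose next that $r+bQA\psi(r)=r'+bQA\psi(r')$, and put $x=\psi(r)-\psi(r')$. Then
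$$x^T(r-r')+b\,x^TQAx=0 .$$
Both terms are nonnegative and $QA$ is positive definite. So $x=0$, and then $r=r'$.

The images in (A.12) of different cells with the same $k$ and $\omega$ are thus disjoint. Summing over these cells, then over $\omega\in\Omega$ and $k\le M$, proves (2.5). □

The next two proofs use the following consequence. Let $\mathcal F$ be a nonrandom family of $M^3$-Lipschitz functions whose size is at most a fixed power of $M$. Apply Theorem 1 with $M^3$ in place of $M$, followed by Markov's inequality and a union bound over $\mathcal F$ and $\mathcal L$. With probability at least $1-1/(2M)$, every stable root satisfies (A.5) and
$$f(\xi,h)+\ell(b)-\ell(\hat b)\le\log Ee^{f(\eta)}+C\log M\qquad\text{for all }f\in\mathcal F. \tag{A.13}$$

**Proof of Theorem 2.** By (2.1), $\hat\beta_l\ne0$ exactly when $|(k/b)\hat\beta_l+U_l(\hat\beta)|>\lambda$. By (2.4), this means
$$|\beta_{0l}/\varsigma+h_l|>\lambda/\nu .$$
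Under (A.5), the pair $(1/\varsigma,\lambda/\nu)$ lies in $[0,M^C]^2$. Divide this square into squares of side $M^{-3}$. On each small square, the indicator of the displayed event lies between two nonrandom $M^2$-Lipschitz functions of $h_l$ with values in $[0,1]$. These can be chosen so that their standard normal means differ by at most $CM^{-2}$.

Let $H$ be the sum over $l\in B$ of the upper functions, or of the lower functions, and let $\bar H$ be its standard normal mean. Then $H$ is $M^3$-Lipschitz and $|\bar H-\pi_B|\le C/M$. By independence,
$$\log Ee^{t(H(\eta)-\bar H)}\le t^2\bar H,\qquad |t|\le1 .$$
Apply (A.13) to the functions $t(H-\bar H)$ with $t=\pm\min\{1,\sqrt{(\log M)/\bar H}\}$. This gives $|H(h)-\bar H|\le C(\sqrt{\bar H\log M}+\log M)$ for both sums, which proves the theorem. □

**Proof of Theorem 3.** Constants may now depend on $K$. Put
$$F_t(\xi)=\frac1N\sum_j\rho\big(\epsilon_j-t[Q^{1/2}\xi]_j\big).$$
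This function is $t\sqrt{K/N}$-Lipschitz and has standard normal mean $\Psi(t)$. Consider $\|\xi\|$ and the functions $F_t$, with $t$ in a grid of mesh $M^{-2}$ in $(0,2M^{3/2}]$. Center each of them, divide by the stated Lipschitz bound (which is 1 for $\|\xi\|$), and multiply by $\pm\sqrt{\log M}$. Apply (A.13) to this family together with $f=0$.

Gaussian concentration gives $\|\xi\|\le C\sqrt N$, so $F_t(\xi)$ and $\Psi(t)$ are $C$-Lipschitz in $t$. It then gives, for every stable root,
$$\ell(b)-\ell(\hat b)\le C\log M,\qquad |F_\tau(\xi)-\Psi(\tau)|\le C\delta_N(\tau+\delta_N). \tag{A.14}$$

(a) We have $\mu_j\in[K^{-2},K^2]$ and $\sum_j(1+\hat b\mu_j)^{-1}=N_0-k\ge N/K$. Hence $\hat b\le K^3$. The function $\phi(t)=\mathrm{tr}\,J_t$ satisfies $N/C\le\phi'(t)\le CN$ on $[0,K^3+1]$. It follows that $k/(CN)\le\hat b\le Ck/N$.

Since $\ell'(t)=\{\phi(t)-\phi(\hat b)\}/t$, we obtain
$$\ell(t)-\ell(\hat b)\ge\frac{N(t-\hat b)^2}{C\max(t,\hat b)},\qquad 0<t\le K^3+1 .$$
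The function $\ell$ increases to the right of $\hat b$. For small $\delta_N$, (A.14) therefore excludes $b>K^3+1$. It then yields
$$(b-\hat b)^2\le C\delta_N^2\,(\hat b+|b-\hat b|).$$
This proves the first claim. Dividing that claim by $\hat b$ proves the second.

(b) The function $\rho$ is 1-Lipschitz and $\|QA\psi(r)\|\le K^3\sqrt N$. By (2.4),
$$|\mathrm{GCV}(\hat\beta)-F_\tau(\xi)|\le K^3|b-\hat b|.$$
For nonzero roots, combine this with (a) and (A.14). For the zero root, $r=Y$ has exactly the law $N(\epsilon,\tau^2Q)$ with nonrandom $\tau$. Ordinary Gaussian concentration then gives the bound outside an event of probability $1/(2M)$.

(c) Gaussian integration by parts and (C.4) give
$$\Psi'(t)=\frac tN\sum_j\int\rho''(\epsilon_j+tx)\,d\Phi(x)\ge\frac{\min(t,1)}{C}.$$
For the inequality, keep only the terms with $|\epsilon_j|\le K$ and $|tx|\le1$. By (b),
$$\Psi(\hat\tau)-\Psi(\tau_*)\le C\delta_N\big(\hat\tau+\sqrt{\bar k/N}+\delta_N\big).$$
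If $\hat\tau\ge K+1$, the left side is at least $\hat\tau/C$, which is impossible for small $\delta_N$. Otherwise it is at least $(\hat\tau^2-\tau_*^2)/C$. The result follows from
$$C\delta_N(\hat\tau-\tau_*)\le\tfrac12(\hat\tau^2-\tau_*^2)+\tfrac12C^2\delta_N^2 .\qquad\square$$

**Proof of the Proposition.** (a) If $R=I$, then $J_{\hat b}$ is symmetric with eigenvalues in $[0,1)$, so $\Delta=0$.

Now let $Q=I$, and let $\alpha_1\le\alpha_2$ be the extreme eigenvalues of $A$. Block inversion of $I+tAD$ gives
$$\mathrm{tr}\,J_t-\|J_t\|_F^2=t\,\mathrm{tr}\Big[\big\{A_{TT}-t\big((A^2)_{TT}-A_{TT}^2\big)\big\}(I+tA_{TT})^{-2}\Big].$$
Since $A^2\preceq(\alpha_1+\alpha_2)A-\alpha_1\alpha_2I$, we have
$$(A^2)_{TT}-A_{TT}^2\preceq(\alpha_1+\alpha_2)A_{TT}-\alpha_1\alpha_2I-A_{TT}^2\preceq(\sqrt{\alpha_2}-\sqrt{\alpha_1})^2A_{TT}.$$
Thus $\Delta=0$ whenever $\hat b\alpha_1(\sqrt\kappa-1)^2\le1$. This inequality follows from the stated bound on $k$, because $k\ge N_0\hat b\alpha_1/(1+\hat b\alpha_1)$.

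(b) Put $\sigma_{jl}=\mathrm{sgn}(A_{jl})$. Since $\psi$ is odd and nondecreasing,
$$r^TA\psi(r)=\sum_ja_jr_j\psi(r_j)+\sum_{j<l}|A_{jl}|(r_j+\sigma_{jl}r_l)\{\psi(r_j)+\sigma_{jl}\psi(r_l)\}\ge\sum_ja_jr_j\psi(r_j)\ge0. \tag{A.15}$$
Let $\mathcal B$ be an $\ell_1$ ball centered at zero with radius greater than $c\sqrt N\|A\|\|Y\|/\lambda$. By Brouwer's theorem, the continuous map
$$\beta\mapsto\arg\min_{x\in\mathcal B}\big\{\tfrac12\|x-\beta-U(\beta)\|^2+\lambda\|x\|_1\big\}$$
has a fixed point $\hat\beta$. Its optimality condition, tested at $x=0$, gives
$$\lambda\|\hat\beta\|_1\le\hat\beta^TU(\hat\beta)=(Y-r)^TA\psi(r)\le Y^TA\psi(r).$$
So $\hat\beta$ is interior to $\mathcal B$, and it satisfies (2.1).

(c) For $C\ge1$, the range of $\lambda$ forces $s_0\le k_0$. Fix $\gamma\in(0,0.05)$. If $C$ is large, then with probability at least $1-Ce^{-N/C}$ the following hold for all $x$ with at most $2k_0$ nonzero entries:

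- $\|Xx\|\le2\sqrt N\|\Gamma^{1/2}x\|$;
- the counts $\#\{j:|[Xx]_j|\ge\|\Gamma^{1/2}x\|/2\}$ and $\#\{j:|\epsilon_j-[Xx]_j|<c\}$ are within $\gamma N$ of their means.

For a fixed support, these follow from the Gaussian operator norm bound and the Vapnik–Chervonenkis inequality for slabs, whose dimension is $O(k_0)$. A union bound over at most $(ed/k_0)^{2k_0}$ supports gives the uniform statement.

Suppose that a root has $k\ge k_0$. Let $x$ consist of its signs on $k_0$ active coordinates. Then
$$k_0\lambda=(Xx)^TA\psi(r)\le2K^{5/2}N\sqrt{k_0},$$
which contradicts the lower bound on $\lambda$. Thus $k<k_0$, and the two properties apply to $x=\hat\beta-\beta_0$.

Put $u=Xx=\epsilon-r$. By (2.1),
$$u^TA\psi(r)\ge-\lambda\sqrt{s_0}\,\|x\|\ge-\sqrt K\,N\tau/C .$$
Also $|[A\psi(r)]_j|\le2K^2$ for all $j$. The subjects with an error exceeding $K'$ therefore contribute at most $4K^2\sqrt\delta\,N\tau$ to $u^TA\psi(r)$.

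For the other subjects, apply (A.15) blockwise and use $r_j\psi(r_j)\ge c(|u_j|-K'-c)$. If $\delta\le0.05$, at least $N/2$ of their observations have $|u_j|\ge\tau/2$, because $2\Phi(-1/2)>0.6$. These subjects thus contribute at most $C_1N-N\tau/(4K^2)$, where $C_1=C_1(K,K')$. Taking $\delta=(64K^4)^{-2}$ and $C$ large gives $\tau\le8K^2C_1$.

Since at least $N/K$ errors satisfy $|\epsilon_j|\le c/2$, the mean of the second count is now at least $p_0N$ for some $p_0=p_0(K,K')>0$. This constant does not depend on $\gamma$, so we may choose $\gamma\le p_0/2$. Then $N_0\ge p_0N/2$. As $k<k_0\le N/C$, the remaining claims follow from the calculation in (a) when $C$ is large. □
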